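# Existence and nonexistence of matching 1-Wasserstein bounds for Bayesian posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvetković and Lie (2025) showed that, for bounded misfits, one function of the misfit perturbation and the two evidences bounds the total variation distance between posteriors from above and from below. They left the corresponding problem for the 1-Wasserstein metric open. We solve it on complete separable metric spaces, for posteriors with finite first moment and prefactors that may depend on the reference misfit. A set of reference misfits with a common evidence admits such a function if and only if there is a point $s$ for which $d(\cdot,s)(\Phi-\Psi)$ has a Lipschitz version for all $\Phi,\Psi$ in the set. Thus one singular point can be tolerated, but two cannot. For a misfit bounded from below, Lipschitz continuity of $d(\cdot,s)\Phi$ for some $s$ likewise characterises bi-Lipschitz continuity of the prior-to-posterior map on a non-extreme evidence level set.

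We also measure the failure. For bounded $\alpha$-Hölder misfits, small $\beta$-Hölder perturbations and priors with bounded support, the lower bound can be taken to be the power $(1+\beta)/(\alpha+\beta)$ of the upper bound. No smaller power is possible for any prior with finite first moment under which some Lipschitz function has a non-singular law.

## 1. Introduction

In a Bayesian inverse problem, a prior $\mu$ on a parameter space $(\Theta,d)$ and a misfit $\Phi$ determine the posterior $\mu_\Phi$ and the evidence $Z_{\Phi,\mu}$ by

$$\mu_\Phi=\frac{e^{-\Phi}}{Z_{\Phi,\mu}}\,\mu,\qquad Z_{\Phi,\mu}=\int e^{-\Phi}\,\mathrm d\mu .$$

Both ingredients are usually approximated. Upper bounds on the resulting error in the posterior are therefore a standard part of the theory [12, 11].

Cvetković and Lie [5] asked when such bounds can be reversed. Write $Z_i=Z_{\Phi_i,\mu}$. Given a metric $\mathfrak d$ on probability measures, they seek a single function $\mathcal F$ such that

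$$c\,\mathcal F(\Phi_1-\Phi_2,Z_1,Z_2)\le \mathfrak d(\mu_{\Phi_1},\mu_{\Phi_2})\le C\,\mathcal F(\Phi_1-\Phi_2,Z_1,Z_2),\tag{1.1}$$

where $c,C>0$ may depend on $\mu$ and on the reference misfit $\Phi_1$. For bounded misfits, they show that the $L^1_\mu$ and $L^2_\mu$ norms of the difference of log-likelihoods work for the total variation and Hellinger metrics respectively. The case of the 1-Wasserstein metric $\mathrm W_1$ is left open in [5, Section 8]. They also give sufficient conditions for the prior-to-posterior map to be bi-Lipschitz on level sets of the evidence.

### 1.1. Contents of this work

We determine how far these results can be taken for $\mathrm W_1$. Our negative results assume nothing about $\mathcal F$. In particular, it need not be a norm or be continuous.

Theorem 3.2 characterises the sets of reference misfits for which some $\mathcal F$ satisfies (1.1). On each evidence level set, the differences of the misfits must become Lipschitz after multiplication by the distance to one common point. Hence no analogue of the total variation result exists for all bounded misfits, even for the uniform prior on an interval. For a pair of reference misfits, Theorem 3.4 shows that each further posterior statistic supplied to $\mathcal F$ permits exactly one further exceptional point.

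Theorem 3.6 shows that the same one-point condition governs perturbations of the prior. It admits some discontinuous misfits, such as that of a bearing measurement.

Theorem 4.1 identifies the best exponent by which the two sides of (1.1) can be related when the misfits are only Hölder continuous. The exponent does not depend on the dimension. The examples showing that it cannot be improved are constructed for every prior satisfying a mild non-singularity condition.

**Outline.** Section 2 states a rigidity result for multiplication operators. Section 3 applies it to perturbations of the misfit and of the prior, and Section 4 treats Hölder continuous misfits. The proofs are in the appendices.

### 1.2. Related literature

The closest work is [5, Section 6], which builds on Sprungk's upper bounds [11]. We compare with it after the relevant statements. Further upper bounds in transport metrics appear in [6, 7, 15]. Ley, Reinert and Swan [8] bound $\mathrm W_1$ from both sides for univariate densities. Their bounds agree for monotone likelihood ratios, and involve the Stein kernel of the reference measure. The comparison of transport distances with dual norms is classical; see [9] for $\mathrm W_2$. To our knowledge, no necessary condition for (1.1) was known for $\mathrm W_1$.

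Several of our tools have precedents. Bounded multiplication operators on pointed Lipschitz spaces are understood, see [1] and its references, and we claim no novelty for Lemma 2.1. Agler and Young [2] studied the singularities of functions that multiply a finite-codimensional subspace of a Hilbert function space into that space. Proposition 2.2 is a result of this kind for Lipschitz functions. On bounded spaces, part of its proof could be replaced by the description of weak*-closed ideals in [16, 3].

The positive part of Theorem 4.1 uses interpolation between smoothness and $\mathrm W_1$, as in [4]. Its negative part combines a multiscale decomposition in the spirit of [13] with a category argument of the type used in [10].

### 1.3. Notation and preliminaries

The space $(\Theta,d)$ is complete and separable, $o\in\Theta$ is a fixed point, and all functions on $\Theta$ are real-valued and Borel. Let $\mathrm{Lip}$ be the space of Lipschitz functions, and let $\mathrm{Lip}(f)$ be the Lipschitz constant of $f$. For $\gamma\in[0,1]$, set

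$$[f]_\gamma=\sup_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^\gamma},\qquad \|f\|_{(\gamma)}=\|f\|_\infty+[f]_\gamma,\qquad \mathcal H^\gamma=\{f:\|f\|_{(\gamma)}<\infty\}.$$

Thus $\mathcal H^0$ consists of the bounded functions, and $\mathcal H^1$ of the bounded Lipschitz functions.

Let $\mathcal M_1$ denote the finite signed measures with finite first moment, and $\mathcal P_1$ the probability measures among them. For $\eta\in\mathcal M_1$ of total mass zero, put

$$\|\eta\|_W=\sup\Big\{\int f\,\mathrm d\eta:\mathrm{Lip}(f)\le1\Big\}.$$

We use two standard facts [14, Chapter 6]: $\mathrm W_1(\mu_1,\mu_2)=\|\mu_1-\mu_2\|_W$ on $\mathcal P_1$, and finitely supported measures are dense in $(\mathcal P_1,\mathrm W_1)$.

**Whenever the prior $\mu$ is fixed, we replace $\Theta$ by the support of $\mu$.** A misfit is *admissible* if $Z_{\Phi,\mu}<\infty$ and $\mu_\Phi\in\mathcal P_1$. For admissible $\Phi_1,\Phi_2$,

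$$\mu_{\Phi_2}-\mu_{\Phi_1}=g_{12}\,\mu_{\Phi_1},\qquad g_{12}:=\frac{Z_1}{Z_2}e^{\Phi_1-\Phi_2}-1.\tag{1.2}$$

Note that $g_{12}$ is determined by the arguments of $\mathcal F$ in (1.1).

## 2. Exceptional points

Appendix A contains the proofs for this section.

We begin with perturbations that no $\mathcal F$ can tell apart. Let $\Phi,\Psi$ be admissible with the same evidence $z$. Suppose that $\|g\|_\infty<1$ and $\int g\,\mathrm d\mu_\Phi=\int g\,\mathrm d\mu_\Psi=0$, and put $h=-\log(1+g)$. Then

$$Z_{\Phi+h,\mu}=Z_{\Psi+h,\mu}=z,\qquad \mu_{\Phi+h}-\mu_\Phi=g\mu_\Phi,\qquad \mu_{\Psi+h}-\mu_\Psi=g\mu_\Psi.\tag{2.1}$$

The pairs $(\Phi,\Phi+h)$ and $(\Psi,\Psi+h)$ give $\mathcal F$ the same arguments. So (1.1) forces multiplication by $e^{\Phi-\Psi}$ to be bounded for $\|\cdot\|_W$ on a subspace of finite codimension. We now describe the functions with this property.

For a nonempty finite set $S\subset\Theta$, let $\rho_S=d(\cdot,S)$ and define

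$$\mathcal A_S=\{a:\rho_Sa\in\mathrm{Lip}\},\qquad \|a\|_S=\|a\|_\infty+\sup_{x\ne y}\rho_S(x)\frac{|a(x)-a(y)|}{d(x,y)},$$

$$\|\eta\|_S^*=\sup\Big\{\int f\,\mathrm d\eta:\mathrm{Lip}(f)\le1,\ f|_S=0\Big\},\qquad\eta\in\mathcal M_1 .$$

We abbreviate $\{s\}$ to $s$. If $\eta$ has mass zero, then $\|\eta\|^*_s=\|\eta\|_W$ for every $s$.

**Lemma 2.1.**

1. A function $a$ belongs to $\mathcal A_S$ if and only if $\|a\|_S<\infty$. In this case $\|a\eta\|_S^*\le\|a\|_S\|\eta\|_S^*$ for all $\eta\in\mathcal M_1$.
2. If $a_1,a_2\in\mathcal A_S$ and $\varphi$ is a Lipschitz function on the range of $(a_1,a_2)$, then $\|\varphi(a_1,a_2)\|_S\le\sup|\varphi|+\mathrm{Lip}(\varphi)(\|a_1\|_S+\|a_2\|_S)$.

On $\mathbb R^n$, for example, a bounded function that is smooth away from $s$ lies in $\mathcal A_s$ exactly when $|x-s|\,|\nabla a(x)|$ is bounded. This is weaker than Lipschitz continuity near $s$, and stronger at infinity.

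Given a measure $\nu$, a *version* of $u$ is a function equal to $u$ $\nu$-a.e. Let $\mathrm{Sing}(u)$ be the set of points that have no neighbourhood on which $u$ has a Lipschitz version.

**Proposition 2.2.** *Let $u>0$, and let $v_1=u,v_2,\dots,v_N$ be functions on $\Theta$. Assume one of the following.*

- *(a) $\nu\in\mathcal P_1$ has full support, $u\nu\in\mathcal M_1$, each $v_j\in L^1_\nu$, and $\mathcal G=\mathcal H^1$.*
- *(b) $\nu$ is counting measure, and $\mathcal G$ is the space of finitely supported functions.*

*Suppose that, for some $C<\infty$,*

$$\|gu\nu\|_W\le C\|g\nu\|_W\quad\text{for all } g\in\mathcal G\text{ with }\int g\,\mathrm d\nu=\int gv_1\,\mathrm d\nu=\dots=\int gv_N\,\mathrm d\nu=0.\tag{2.2}$$

*Then $\mathrm{Sing}(u)$ has at most $N$ points, and $u$ has a version in $\mathcal A_S$ for every nonempty finite $S\supseteq\mathrm{Sing}(u)$. If $1/u$ is essentially bounded, then the same conclusions hold for $\log u$.*

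## 3. Sharp bounds in the 1-Wasserstein metric

### 3.1. Perturbations of the misfit

Fix a prior $\mu$. Appendix B.1 contains the proofs for this subsection.

**Definition 3.1.** A nonnegative function $\mathcal F$ is *sharp* on a set $\mathcal C$ of admissible misfits if, for each $\Phi_1\in\mathcal C$, there are $c,C,\delta>0$ such that (1.1) holds with $\mathfrak d=\mathrm W_1$ whenever $\|\Phi_1-\Phi_2\|_{(1)}<\delta$.

We test only small Lipschitz perturbations, because this strengthens the necessary condition below. Since $\mathcal F$ can be defined separately for each value of $Z_1$, a set admits a sharp function exactly when each of its evidence level sets does. It therefore suffices to consider one level.

**Theorem 3.2.** *Let $\mathcal C$ be a set of admissible misfits with the same evidence, and let $\Phi_0\in\mathcal C$. The following are equivalent.*

1. *Some function $\mathcal F$ is sharp on $\mathcal C$.*
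2. *There is $s\in\Theta$ such that $\Phi-\Phi_0$ has a version in $\mathcal A_s$ for every $\Phi\in\mathcal C$.*

*In this case one can take $\mathcal F=\|g_{12}\,\mu_{\Phi_0}\|_s^*$. With these versions, every $\Phi_1\in\mathcal C$ and every admissible $\Phi_2$ satisfy*

$$\|e^{\Phi_1-\Phi_0}\|_s^{-1}\,\mathcal F\le \mathrm W_1(\mu_{\Phi_1},\mu_{\Phi_2})\le\|e^{\Phi_0-\Phi_1}\|_s\,\mathcal F .$$

If both misfits lie in $\mathcal A_s$, then the sharp function can be taken to be a seminorm of the difference of log-likelihoods, and the evidences need not agree.

**Corollary 3.3.** *Let $\mu\in\mathcal P_1$ and $\|\Phi_1\|_s,\|\Phi_2\|_s\le M$. Then (1.1) holds for $\mathrm W_1$ with*

$$\mathcal F=\Big\|\Big(\Phi_1-\Phi_2+\log\frac{Z_1}{Z_2}\Big)\mu\Big\|_s^*$$

*and with constants depending only on $M$.*

For comparison, take equal evidences, bounded misfits and a prior with bounded support. Up to prefactors, [5, Proposition 6.1] then gives

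$$\frac{\|\Phi_1-\Phi_2\|_{L^2_\mu}^2}{\mathrm{Lip}(e^{-\Phi_1}-e^{-\Phi_2})}\lesssim\mathrm W_1(\mu_{\Phi_1},\mu_{\Phi_2})\lesssim\|\Phi_1-\Phi_2\|_{L^1_\mu}.\tag{3.1}$$

On a bounded space every Lipschitz function belongs to $\mathcal A_s$. So Corollary 3.3 closes the gap in (3.1) for Lipschitz misfits.

One might try to avoid the obstruction by giving $\mathcal F$ more information. For functions $T_1,\dots,T_m$ of at most linear growth, allow $\mathcal F$ to depend also on

$$\Delta_j=\int T_j\,\mathrm d(\mu_{\Phi_2}-\mu_{\Phi_1}),\qquad j=1,\dots,m.$$

**Theorem 3.4.** *Let $\Phi,\Psi$ be admissible with the same evidence, and let $m\ge0$. There exist $T_1,\dots,T_m$ and a function $\mathcal F(\Phi_1-\Phi_2,Z_1,Z_2,\Delta_1,\dots,\Delta_m)$ that is sharp on $\{\Phi,\Psi\}$ if and only if $\Phi-\Psi$ has a version in $\mathcal A_S$ for some $S$ with at most $m+1$ points.*

**Example 3.5.** Let $\Phi=0$, and add a constant to each $\Psi$ below so that its evidence is one. For the uniform prior on $[0,3]$, the set $\{\Phi,\Psi\}$ admits a sharp function if $\Psi=\mathbb I_{[1,3]}$. It admits none if $\Psi=\mathbb I_{[1,2]}$, unless a further statistic is supplied. For the standard Gaussian prior on $\mathbb R$ and $\Psi=\sin$, no finite number of statistics suffices, although $\Psi$ and all its derivatives are bounded.

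### 3.2. Perturbations of the prior

We now fix the misfit, and write $\mathcal L_z=\{\mu\in\mathcal P_1:Z_{\Phi,\mu}=z\}$. The next result is proved in Appendix B.2.

**Theorem 3.6.** *Let $\Phi$ be bounded from below, and let $\inf e^{-\Phi}<z<\sup e^{-\Phi}$. The following are equivalent.*

1. *The map $\mu\mapsto\mu_\Phi$ is bi-Lipschitz for $\mathrm W_1$ on some nonempty relatively open subset of $\mathcal L_z$.*
2. *$\Phi\in\mathcal A_s$ for some $s\in\Theta$.*

*In this case, all $\mu_1,\mu_2\in\mathcal L_z$ satisfy*

$$\frac{\mathrm W_1(\mu_1,\mu_2)}{z\,\|e^{\Phi}\|_s}\le\mathrm W_1\big((\mu_1)_\Phi,(\mu_2)_\Phi\big)\le\frac{\|e^{-\Phi}\|_s}{z}\,\mathrm W_1(\mu_1,\mu_2).$$

The two-sided estimate obtained from [5, Propositions 6.4 and 6.5] assumes bounded supports and a Lipschitz likelihood. Its lower prefactor involves an optimal potential for the two priors. Theorem 3.6 gives prefactors that are uniform on the level set, under a condition that cannot be weakened.

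**Example 3.7.** Let $\Theta=\mathbb R^2$. A sensor at $s$ reports the direction $y$ of the unknown $\theta$, where $|y|=1$, with von Mises noise of concentration $\kappa>0$. The misfit is

$$\Phi_s(\theta)=\kappa\Big(1-\frac{\langle y,\theta-s\rangle}{|\theta-s|}\Big),\qquad\Phi_s(s)=0.$$

The prior-to-posterior map is discontinuous on $\mathcal P_1$. To see this, take the priors $\frac12(\delta_\theta+\delta_{\theta'})$ with $\theta'\ne s$ fixed, and let $\theta\to s$ along different rays. However, $|\theta-s|\Phi_s(\theta)$ is $2\kappa$-Lipschitz, so the map is bi-Lipschitz on every level set in Theorem 3.6.

For two sensors at distinct positions, the sum of the misfits has two discontinuities. The map is then bi-Lipschitz on no nonempty open subset of any such level set.

## 4. Bounds for Hölder continuous misfits

Appendix C contains the proofs for this section. Fix $\mu\in\mathcal P_1$ and $\alpha,\beta\in[0,1]$. Call $q\in[1,\infty)$ *attainable* if there is a nonnegative function $\mathcal F=\mathcal F(\Phi_1-\Phi_2,Z_1,Z_2)$ with the following property: for each $\Phi_1\in\mathcal H^\alpha$ there are $c,C,\delta>0$ such that

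$$c\,\mathcal F^{\,q}\le\mathrm W_1(\mu_{\Phi_1},\mu_{\Phi_2})\le C\,\mathcal F\qquad\text{whenever }\|\Phi_1-\Phi_2\|_{(\beta)}<\delta.\tag{4.1}$$

Our lower bound on $q$ uses one hypothesis on the prior.

> **(N)** There is $\psi\in\mathrm{Lip}$ whose law under $\mu$ is not singular with respect to Lebesgue measure.

This holds for every prior with a density on $\mathbb R^n$. It also holds for every Gaussian prior on a separable Banach space other than a point mass.

**Theorem 4.1.** *Let $q_*=(1+\beta)/(\alpha+\beta)$, with $q_*=\infty$ if $\alpha=\beta=0$.*

1. *Let $\alpha+\beta>0$. If $\mu$ has bounded support, then $q_*$ is attainable, with $\mathcal F$ equal to*
$$D_\alpha:=\sup\Big\{\int fg_{12}\,\mathrm d\mu:\|f\|_{(\alpha)}\le1\Big\}.$$
*If $\mu$ has finite moments of all orders, then every $q>q_*$ is attainable.*
2. *If $\mu$ satisfies (N), then no $q<q_*$ is attainable.*

The second statement follows from an example in which both reference misfits are fixed and all evidences coincide.

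**Proposition 4.2.** *Suppose that (N) holds and $\alpha<1$. There exist $\Psi\in\mathcal H^\alpha$, functions $h_k\in\mathcal H^1$ with $\|h_k\|_{(\beta)}\to0$, numbers $t_k\downarrow0$ and constants $c,C>0$ with the following properties. The misfits $0$, $h_k$, $\Psi$ and $\Psi+h_k$ all have evidence one, and*

$$\mathrm W_1(\mu,\mu_{h_k})\le C\,t_k^{1+\beta},\qquad\mathrm W_1(\mu_\Psi,\mu_{\Psi+h_k})\ge \frac{c\,t_k^{\alpha+\beta}}{\log^{14}(1/t_k)}.$$

**Comparison with earlier bounds.** The case $\alpha=\beta=0$ is that of bounded misfits and bounded perturbations. There [5, Proposition 3.2] attains exponent one for the total variation metric, whereas under (N) no finite exponent is attainable for $\mathrm W_1$.

For $(\alpha,\beta)=(0,1)$ we have $q_*=2$, and $D_0$ is comparable to $\|g_{12}\|_{L^1_\mu}$. Thus a quadratic gap like that in (3.1) is unavoidable when the reference misfit is only bounded. Here the Lipschitz condition is imposed on the difference of the misfits, while in (3.1) it is imposed on the difference of the likelihoods.

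Some hypothesis such as (N) is needed. For a finitely supported prior, $q=1$ is attainable by Corollary 3.3.

## 5. Conclusion

For the 1-Wasserstein metric, matching bounds of the form (1.1) require regularity of the differences between reference misfits, with room for exactly one exceptional point. The same condition on a single misfit decides bi-Lipschitz dependence on the prior along non-extreme evidence level sets.

For bounded Hölder misfits, and priors that satisfy (N) and have moments of all orders, the infimum of the attainable exponents is $(1+\beta)/(\alpha+\beta)$ whenever $\alpha+\beta>0$. It is attained when the support is bounded. Example 3.5 shows that it need not be attained otherwise. We have not addressed the questions in [5] about the Kullback–Leibler divergence.

## A. Proofs for exceptional points

*Proof of Lemma 2.1.* If $\rho_Sa$ is Lipschitz, then $|a|\le\mathrm{Lip}(\rho_Sa)$ off $S$, because $\rho_Sa$ vanishes on $S$. As $S$ is finite, $a$ is bounded. Now use the identity

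$$f(x)a(x)-f(y)a(y)=f(x)\big(a(x)-a(y)\big)+a(y)\big(f(x)-f(y)\big).$$

With $f=\rho_S$ it gives the equivalence. If $\mathrm{Lip}(f)\le1$ and $f|_S=0$, then $|f|\le\rho_S$, and the identity gives $\mathrm{Lip}(fa)\le\|a\|_S$. Since $fa$ vanishes on $S$, the first statement follows. The second is immediate from the definition of $\|\cdot\|_S$. ∎

*Proof of Proposition 2.2.* In both cases $\nu$ charges every nonempty open set. Hence continuous functions that agree a.e. on an open set agree everywhere on it.

**Step 1: duality.** Fix $f\in\mathrm{Lip}$. On the space of measures $g\nu$ with $g$ as in (2.2), the functional $g\nu\mapsto\int fgu\,\mathrm d\nu$ is bounded for $\|\cdot\|_W$. By the Hahn–Banach theorem, it extends to a bounded functional $\Lambda$ on all measures of mass zero in $\mathcal M_1$. The function $F(x)=\Lambda(\delta_x-\delta_o)$ is Lipschitz. The identity $\Lambda\eta=\int F\,\mathrm d\eta$ holds for finitely supported $\eta$, and hence for all $\eta$ by density.

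The functional $g\mapsto\int g(uf-F)\,\mathrm d\nu$ on $\mathcal G$ therefore vanishes on the common kernel of the $N+1$ functionals in (2.2). So it is a linear combination of them. In both cases the elements of $\mathcal G$ determine densities, and we obtain

$$uf=F+\lambda_0+\sum_{j=1}^N\lambda_jv_j\qquad\nu\text{-a.e.}$$

for some scalars $\lambda_j$.

**Step 2: a subspace of finite codimension.** Working modulo null sets, write $\mathrm{Lip}+\operatorname{span}\{v_j\}=\mathrm{Lip}\oplus V$ with $\dim V\le N$. Give $\mathrm{Lip}$ the complete norm $|f(o)|+\mathrm{Lip}(f)$, and give $V$ any norm. Convergence in $\mathrm{Lip}$ or in $\mathrm{Lip}\oplus V$ implies a.e. convergence. Thus $f\mapsto uf$ has closed graph, and is bounded from $\mathrm{Lip}$ to $\mathrm{Lip}\oplus V$.

The kernel of its $V$-component is

$$I=\{f\in\mathrm{Lip}:uf\text{ has a Lipschitz version}\}.$$

This subspace has codimension at most $N$. For some $K<\infty$, the Lipschitz versions satisfy

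$$\mathrm{Lip}(uf)\le K\big(|f(o)|+\mathrm{Lip}(f)\big),\qquad f\in I.\tag{A.1}$$

Evaluations at distinct points are linearly independent on $\mathrm{Lip}$. So the elements of $I$ have at most $N$ common zeros. If $f\in I$ and $f(x)\neq0$, then $u=(uf)/f$ has a Lipschitz version near $x$. Hence $\mathrm{Sing}(u)$ has at most $N$ points.

The local Lipschitz versions agree on overlaps, and countably many of their domains cover $\Theta\setminus\mathrm{Sing}(u)$. After a modification on a null set, $u$ is therefore locally Lipschitz there. Fix a nonempty finite set $S\supseteq\mathrm{Sing}(u)$.

**Step 3: uniformity away from $S$.** Let $B$ be a bounded set at positive distance from $S$. We claim that every sequence $(x_n)$ in $B$ has a subsequence with the following property: for some $r,L>0$, the function $u$ is bounded by $L$ and is $L$-Lipschitz on each open ball $B(x_n,r)$.

If a subsequence converges, its limit lies outside $S$, and the claim follows from Step 2. Otherwise, by completeness, the sequence is not totally bounded. We may then assume that it is $4r$-separated for some $0<r<\operatorname{dist}(B,S)$. Split it into infinite sets $E_0,\dots,E_N$, and put

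$$\chi_j=\min\{1,(2-d(\cdot,E_j)/r)_+\}.$$

Some nontrivial combination $f=\sum_jc_j\chi_j$ lies in $I$. Choose $j$ with $c_j\ne0$. On the open $r$-neighbourhood of $E_j$ we have $f=c_j$, so $u$ coincides there with the Lipschitz version of $uf/c_j$. This neighbourhood is bounded, and the claim follows.

The claim shows first that $u$ is bounded on $B$. If $x_n,y_n\in B$ satisfied $|u(x_n)-u(y_n)|>n\,d(x_n,y_n)$, then $d(x_n,y_n)$ would tend to zero, which again contradicts the claim. So $u$ is Lipschitz on $B$.

**Step 4: passage to the limit.** Put $f_n=\min\{(\rho_S-1/n)_+,(n-\rho_S)_+\}$. This function is 1-Lipschitz and vanishes outside $B_n=\{1/n\le\rho_S\le n\}$. By Step 3, $uf_n$ is Lipschitz on $B_n$. For $x\in B_n$ and $y\notin B_n$ we have $|u(x)f_n(x)|\le d(x,y)\sup_{B_n}|u|$. Thus $uf_n$ is Lipschitz on $\Theta$, and (A.1) gives

$$\mathrm{Lip}(uf_n)\le K(\rho_S(o)+1).$$

Since $uf_n\to u\rho_S$ pointwise, $u\in\mathcal A_S$.

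Finally, suppose that $u\ge c>0$ a.e. Since $u$ is also essentially bounded, $\mathrm{Sing}(\log u)=\mathrm{Sing}(u)$. By Lemma 2.1, $\log\max\{u,c\}$ is a version of $\log u$ in $\mathcal A_S$. ∎

## B. Proofs of sharp bounds

### B.1. Proofs for misfit perturbations

*Proof of Theorems 3.2 and 3.4.*

**Necessity.** Let $\Phi,\Psi$ have the same evidence. Suppose that $\mathcal F$, with $m\ge0$ additional arguments, is sharp on $\{\Phi,\Psi\}$. Put $\nu=\mu_\Phi$ and $u=e^{\Phi-\Psi}$, so that $u\nu=\mu_\Psi$. The measure $\nu$ has the same null sets as $\mu$. Set $v_1=u$ and $v_{j+1}=(u-1)T_j$ for $1\le j\le m$. These functions lie in $L^1_\nu$ by admissibility.

Let $g\in\mathcal H^1$ satisfy the constraints in (2.2). For small $\varepsilon>0$, the function $h=-\log(1+\varepsilon g)$ is a permitted perturbation at both $\Phi$ and $\Psi$. By (2.1), the pairs $(\Phi,\Phi+h)$ and $(\Psi,\Psi+h)$ have the same difference and the same evidences. They also have the same $\Delta_j$, because $\int g(u-1)T_j\,\mathrm d\nu=0$. So $\mathcal F$ takes the same value on both pairs, and

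$$\varepsilon\|gu\nu\|_W\le C_\Psi\,\mathcal F\le\frac{C_\Psi}{c_\Phi}\,\varepsilon\|g\nu\|_W .$$

This is (2.2) with $N=m+1$. Exchanging $\Phi$ and $\Psi$ and applying Proposition 2.2 shows that $1/u$ is essentially bounded. Therefore $\mathrm{Sing}(\Phi-\Psi)$ has at most $m+1$ points, and $\Phi-\Psi$ has a version in $\mathcal A_S$ for every nonempty finite $S$ containing them. This proves necessity in Theorem 3.4.

For Theorem 3.2, apply this with $m=0$ to every pair in $\mathcal C$. Suppose that $\mathrm{Sing}(\Phi-\Phi_0)=\{x\}$ and $\mathrm{Sing}(\Psi-\Phi_0)=\{y\}$ with $x\ne y$. Then both points belong to $\mathrm{Sing}(\Phi-\Psi)$, which is impossible. Hence one set $\{s\}$ contains $\mathrm{Sing}(\Phi-\Phi_0)$ for every $\Phi\in\mathcal C$, and the second statement of the theorem follows.

**Sufficiency.** Suppose that $\Phi_1$ and $\Phi_0$ have the same evidence and that $\Phi_1-\Phi_0\in\mathcal A_S$. By Lemma 2.1, $u=e^{\Phi_0-\Phi_1}$ and $1/u$ lie in $\mathcal A_S$. For admissible $\Phi_2$, (1.2) gives $\eta:=\mu_{\Phi_2}-\mu_{\Phi_1}=u\,g_{12}\,\mu_{\Phi_0}$. Hence

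$$\|1/u\|_S^{-1}\,\|g_{12}\mu_{\Phi_0}\|_S^*\le\|\eta\|_S^*\le\|u\|_S\,\|g_{12}\mu_{\Phi_0}\|_S^*.\tag{B.1}$$

For $S=\{s\}$ the middle term equals $\mathrm W_1(\mu_{\Phi_1},\mu_{\Phi_2})$. This completes the proof of Theorem 3.2.

For Theorem 3.4, let $S=\{s_0,\dots,s_k\}$ with $k\le m$. For $1\le j\le k$, choose $T_j\in\mathcal H^1$ equal to one at $s_j$ and to zero on the rest of $S$. Put $T_j=0$ for $j>k$. If $f$ is 1-Lipschitz and $f(s_0)=0$, then $f-\sum_{j=1}^kf(s_j)T_j$ vanishes on $S$. Its Lipschitz constant and the numbers $|f(s_j)|$ are bounded independently of $f$. So $\|\eta\|_W$ is comparable to $\|\eta\|_S^*+\sum_j|\Delta_j|$. By (B.1) with $\Phi_0=\Phi$, the function $\|g_{12}\mu_\Phi\|_S^*+\sum_j|\Delta_j|$ is sharp on $\{\Phi,\Psi\}$. ∎

*Proof of Corollary 3.3.* Put $a_i=-\Phi_i-\log Z_i$, so that $\|a_i\|_s\le2M$. Then

$$\mu_{\Phi_2}-\mu_{\Phi_1}=w\,(a_2-a_1)\,\mu,\qquad w=\int_0^1e^{(1-t)a_1+ta_2}\,\mathrm dt.$$

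Both $w$ and $1/w$ are smooth functions of $(a_1,a_2)\in[-2M,2M]^2$. By Lemma 2.1, $\|w\|_s$ and $\|1/w\|_s$ are bounded in terms of $M$. The multiplication bound in the same lemma gives both inequalities. ∎

### B.2. Proof for prior perturbations

*Proof of Theorem 3.6.* Put $u=e^{-\Phi}$. On $\mathcal L_z$ we have $(\mu_1)_\Phi-(\mu_2)_\Phi=u(\mu_1-\mu_2)/z$. If $\Phi\in\mathcal A_s$, the stated inequalities follow from Lemma 2.1 applied to $u$ and $1/u$.

Conversely, suppose that the map is bi-Lipschitz on a neighbourhood of $\mu_0$ in $\mathcal L_z$. Let $\eta=\eta_+-\eta_-$ be finitely supported, with $\eta(\Theta)=\int u\,\mathrm d\eta=0$. Choose $x,y$ with $u(x)<z<u(y)$. The equations

$$a+b=1-\varepsilon\eta_+(\Theta),\qquad a\,u(x)+b\,u(y)=z-\varepsilon\int u\,\mathrm d\eta_+$$

have a solution with $a,b>0$ when $\varepsilon=0$, and hence for small $\varepsilon>0$. For such $\varepsilon$, the measures

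$$\mu_\pm=(1-t)\mu_0+t(\varepsilon\eta_\pm+a\delta_x+b\delta_y)$$

belong to $\mathcal L_z$, and lie in the given neighbourhood when $t>0$ is small. They differ by $t\varepsilon\eta$, and their posteriors differ by $t\varepsilon u\eta/z$. Therefore

$$C^{-1}\|\eta\|_W\le\|u\eta\|_W\le C\|\eta\|_W,$$

with $C$ independent of $\eta$.

The right inequality is (2.2) for $u$, in case (b) with $N=1$. As $\eta$ varies, $\zeta=u\eta$ ranges over all finitely supported measures with $\zeta(\Theta)=\int u^{-1}\mathrm d\zeta=0$. So the left inequality is (2.2) for $1/u$. Proposition 2.2 shows that $1/u$ is bounded, and then that $\Phi=-\log u\in\mathcal A_s$ for some $s$. ∎

## C. Proofs of bounds for Hölder continuous misfits

### C.1. Proof of attainability

*Proof of Theorem 4.1, first statement.* Take $\delta=1/3$. Then $|\log(Z_1/Z_2)|\le1/3$, so $\|g_{12}\|_\infty\le1$ and $[g_{12}]_\beta\le1$. Let $\ell=e^{-\Phi_1}/Z_1$, and note that $\ell,1/\ell\in\mathcal H^\alpha$. Put

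$$\eta=\mu_{\Phi_2}-\mu_{\Phi_1}=g_{12}\ell\mu,\qquad W=\|\eta\|_W,\qquad V=|\eta|(\Theta).$$

We may assume that $\eta\ne0$. An optimal coupling of $\eta_+$ and $\eta_-$, together with Hölder's inequality, gives

$$\Big|\int f\,\mathrm d\eta\Big|\le[f]_\gamma\,W^\gamma V^{1-\gamma},\qquad f\in\mathcal H^\gamma,\ \gamma\in[0,1].\tag{C.1}$$

By the Cauchy–Schwarz inequality and (C.1),

$$V^2\le\int g_{12}^2\,\mathrm d\mu_{\Phi_1}=\int g_{12}\,\mathrm d\eta\le W^\beta V^{1-\beta}.$$

Thus $V\le W^{\beta/(1+\beta)}$. Applying (C.1) to $f/\ell$ with $\gamma=\alpha$ yields

$$D_\alpha\le\|1/\ell\|_{(\alpha)}W^\alpha V^{1-\alpha}\le\|1/\ell\|_{(\alpha)}W^{1/q_*}.\tag{C.2}$$

For the opposite direction, let $f$ be 1-Lipschitz with $f(o)=0$. Its truncation $f_R$ to $[-R,R]$ satisfies $\|f_R\|_{(\alpha)}\le3R$ for $R\ge1$. Hence

$$W\le3R\,\|\ell\|_{(\alpha)}D_\alpha+\|\ell\|_\infty\int_{\{d(\cdot,o)>R\}}d(\cdot,o)\,\mathrm d\mu .$$

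If the support is bounded, a fixed large $R$ gives $W\le CD_\alpha$. With (C.2), this shows that $q_*$ is attainable.

If the moment of order $p>1$ is finite, the integral is $O(R^{1-p})$. Since $0<D_\alpha\le1$, we may take $R=D_\alpha^{-1/p}$, which gives $W\le CD_\alpha^{1-1/p}$. So $\mathcal F=D_\alpha^{1-1/p}$ attains $q_*p/(p-1)$. Every $q>q_*$ is of this form. ∎

### C.2. Proof of optimality

We first construct a substitute for high-frequency sinusoids on a general metric measure space.

**Lemma C.1.** *Let $\mu\in\mathcal P_1$, and let $E$ be a set of positive measure on which $\mu$ has no atoms. For infinitely many $n\in\mathbb N$ there is a function $b$ such that, with $t=2^{-n}$,*

$$|b|\le1,\qquad\mathrm{Lip}(b)\le 3/t,\qquad\int b\,\mathrm d\mu=0,\qquad\|b\mu\|_W\le2t,\qquad\int_Eb^2\,\mathrm d\mu\ge n^{-4}.$$

*Proof.* Let $a:\Theta\to[0,1]$, to be chosen below. The set $K_n$ of $2^n$-Lipschitz functions in $L^2_\mu$ is closed and convex. Let $f_n$ be the projection of $a$ onto $K_n$. Truncation to $[0,1]$ preserves $K_n$ and does not increase the distance to $a$, so $0\le f_n\le1$. The variational inequality for the projection gives

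$$\int(a-f_n)f\,\mathrm d\mu\le\int(a-f_n)f_n\,\mathrm d\mu\le1,\qquad f\in K_n.$$

Testing with constants shows that $\int(a-f_n)\,\mathrm d\mu=0$. Testing with bounded Lipschitz functions and using dominated convergence shows that $\|(a-f_n)\mu\|_W\le2^{-n}$. Hence $b=f_{n+1}-f_n$ has the first four properties for every $n$.

Bounded Lipschitz functions are dense in $L^2_\mu$, so $f_n\to a$. If the fifth property failed for all large $n$, summation would give

$$\|a-f_n\|_{L^2(\mu|_E)}\le\sum_{j\ge n}j^{-2}\le2/n\qquad\text{for all large }n.\tag{C.3}$$

It remains to choose $a$ so that (C.3) fails. Let $Q\subset L^2(\mu|_E)$ be the set of $[0,1]$-valued functions. It is closed, bounded and convex. It is not compact, because $\mu|_E$ is nonzero and has no atoms. Let $Q_n\subset Q$ consist of the restrictions of $[0,1]$-valued $2^n$-Lipschitz functions. By separability, a diagonal argument and dominated convergence, $Q_n$ is compact. The sets

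$$R_j=\{a\in Q:\operatorname{dist}(a,Q_n)\le2/n\text{ for all }n\ge j\}$$

are closed and totally bounded, hence compact. Every nonempty relatively open subset of $Q$ contains a homothetic copy of $Q$. So each $R_j$ is nowhere dense in $Q$. By Baire's theorem some $a\in Q$ lies in no $R_j$, and its extension by zero violates (C.3). ∎

*Proof of Proposition 4.2.* Constants below do not depend on $k$, and $k$ is taken sufficiently large where necessary.

**Step 1: preparation.** By (N), there is a Borel subset of $\mathbb R$ on which the law of $\psi$ has positive mass and a bounded density. Intersect its preimage with a large ball. This gives a bounded set $E$ with $\mu(E)>0$, and a constant $M$, such that

$$\mu(E\cap\{|\psi-\lambda|\le r\})\le Mr\qquad\text{for all }\lambda\in\mathbb R,\ r>0.\tag{C.4}$$

In particular, $\mu$ has no atoms in $E$. Truncating $\psi$ without changing it on $E$, we may assume that $\psi\in\mathcal H^1$. Let $\chi:\Theta\to[0,1]$ be Lipschitz, with bounded support and with $\chi=1$ on $E$.

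From the integers in Lemma C.1, choose a sequence with $n_1\ge4$ and $n_{k+1}\ge2^{n_k}$. Write $t_k=2^{-n_k}$, and let $b_k$ be the corresponding functions. Their first two properties imply that $\|b_k\|_{(\gamma)}\le4t_k^{-\gamma}$ for all $\gamma\in[0,1]$. Taking $r=n_k^{-4}/(2M)$ in (C.4) gives

$$\int\chi\,(\psi-\lambda)^2b_k^2\,\mathrm d\mu\ge r^2(n_k^{-4}-Mr)=\frac{n_k^{-12}}{8M^2}\qquad\text{for all }\lambda\in\mathbb R.\tag{C.5}$$

**Step 2: the reference misfit.** Define

$$a_k=\frac{t_k^\alpha}{n_k},\qquad w=\sum_ka_kb_k,\qquad\Psi=-\log(1+w).$$

Since $\sum_k1/n_k\le1/2$, we have $|w|\le1/2$, $\|w\|_{(\alpha)}\le2$ and $\int w\,\mathrm d\mu=0$. Thus $\Psi\in\mathcal H^\alpha$, its evidence is one, and $\mu_\Psi=(1+w)\mu$.

For $\varphi\in\mathcal H^1$ and $i<j$,

$$\Big|\int\varphi\,b_ib_j\,\mathrm d\mu\Big|\le\mathrm{Lip}(\varphi b_i)\,\|b_j\mu\|_W\le6\|\varphi\|_{(1)}\,t_j/t_i.$$

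The growth of $(n_k)$ gives $t_k/t_{k-1}\le n_kt_k$ and $t_{k+1}/t_k\le t_k$. Summing over the terms of $w$ other than the $k$th, we obtain

$$\Big|\int\varphi\,b_kw\,\mathrm d\mu-a_k\int\varphi\,b_k^2\,\mathrm d\mu\Big|\le3\|\varphi\|_{(1)}\,n_kt_k.\tag{C.6}$$

Because $\alpha<1$, we have $n_kt_k=o(a_kn_k^{-12})$.

**Step 3: conserving both evidences.** Put

$$\lambda_k=\frac{\int\chi\psi\,b_kw\,\mathrm d\mu}{\int\chi\,b_kw\,\mathrm d\mu}.$$

Let $A_k=a_k\int\chi b_k^2\,\mathrm d\mu$, so that $A_k\ge a_kn_k^{-4}$. By (C.6), the denominator equals $(1+o(1))A_k$, and the numerator has modulus at most $(\|\psi\|_\infty+o(1))A_k$. So $\lambda_k$ is well defined and bounded for large $k$. Set

$$\varphi_k=\chi(\psi-\lambda_k),\qquad m_k=\int\varphi_kb_k\,\mathrm d\mu,\qquad G_k=\varphi_kb_k-m_k.$$

Then $\|\varphi_k\|_{(1)}\le C$, $|m_k|\le Ct_k$ and $\|G_k\|_{(\beta)}\le Ct_k^{-\beta}$. By the choice of $m_k$ and $\lambda_k$, and since $\int w\,\mathrm d\mu=0$,

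$$\int G_k\,\mathrm d\mu=\int G_kw\,\mathrm d\mu=0.\tag{C.7}$$

**Step 4: the two distances.** Let $f$ be 1-Lipschitz with $f(o)=0$. Since $\chi$ has bounded support, $\mathrm{Lip}(f\varphi_k)\le C$. Since $\mu\in\mathcal P_1$, we also have $\int|f|\,\mathrm d\mu\le C$. Therefore

$$\|G_k\mu\|_W\le C\|b_k\mu\|_W+C|m_k|\le Ct_k.\tag{C.8}$$

On the other hand, (C.5), (C.6) and (C.8) give

$$\int(\psi-\lambda_k)\,G_k\,(1+w)\,\mathrm d\mu=\int\chi(\psi-\lambda_k)^2b_kw\,\mathrm d\mu+O(t_k)\ge\frac{a_kn_k^{-12}}{8M^2}-Cn_kt_k.$$

The measure $G_k\mu_\Psi$ has mass zero by (C.7), and $\psi$ is Lipschitz. It follows that

$$\|G_k\mu_\Psi\|_W\ge c\,t_k^\alpha n_k^{-13}.\tag{C.9}$$

Finally, put $g_k=t_k^\beta G_k/n_k$ and $h_k=-\log(1+g_k)$. For large $k$ we have $h_k\in\mathcal H^1$ and $\|h_k\|_{(\beta)}\le C/n_k$. By (C.7), we may apply (2.1) to the misfits $0$ and $\Psi$. All four evidences therefore equal one, and (C.8) and (C.9) become

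$$\mathrm W_1(\mu,\mu_{h_k})\le Ct_k^{1+\beta},\qquad\mathrm W_1(\mu_\Psi,\mu_{\Psi+h_k})\ge c\,t_k^{\alpha+\beta}n_k^{-14}.$$

Since $n_k=\log_2(1/t_k)$, discarding finitely many $k$ completes the proof. ∎

*Proof of Theorem 4.1, second statement.* If $\alpha=1$, then $q_*=1$ and there is nothing to prove. Let $\alpha<1$, and suppose that $\mathcal F$ attains $q$. In Proposition 4.2, the pairs $(0,h_k)$ and $(\Psi,\Psi+h_k)$ both give the value $\mathcal F(-h_k,1,1)$. Apply the upper bound in (4.1) at $\Psi$ and the lower bound at $0$. For large $k$ this gives

$$\mathrm W_1(\mu_\Psi,\mu_{\Psi+h_k})^q\le C\,\mathrm W_1(\mu,\mu_{h_k}).$$

Thus $t_k^{q(\alpha+\beta)}\le C\,t_k^{1+\beta}\log^{14q}(1/t_k)$. Letting $k\to\infty$ yields $q(\alpha+\beta)\ge1+\beta$. ∎
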